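# SECOND-ORDER POINTS OF THE SCHOLTES RELAXATION HAVE STRONGLY STATIONARY LIMITS FOR ANALYTIC DATA UNDER MPEC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scholtes proved that, under MPEC-LICQ, limits of second-order points of his relaxation of a program with complementarity constraints are M-stationary. To obtain strong stationarity he assumed upper level strict complementarity. We show that this assumption is unnecessary when the data are real analytic, or $C^2$ and semialgebraic. The relaxed problem with parameter $\tau$ need only be solved to accuracy $O(\tau)$, and its multipliers remain bounded. For linear constraints this leads to a trust-region method with no filter, penalty parameter or restoration phase. Suppose that the method starts in the interior of a bounded relaxation, does not approach an infeasible stationary point, and that MPEC-LICQ holds on the feasible set. Then $\tau$ decreases geometrically and all accumulation points are strongly stationary. If the objective is also quadratic, $O(\log(1/\epsilon))$ subproblems suffice to reach $\tau\le\epsilon$, with a constant depending on the instance. Examples show that the stationarity theorem fails for $C^\infty$ data, for every larger order of tolerance, under MPEC-MFCQ, and for smoothing by equations.

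*Mathematics Subject Classification.* Primary: 90C33, 90C30; Secondary: 90C51, 32B20.

*Key words and phrases.* Complementarity constraints, Scholtes relaxation, strong stationarity, trust-region method.

## 1. Introduction

Our starting point is the mathematical program with linear complementarity constraints (MPLCC)

$$
\begin{aligned}
\min\quad & f(x,y)\\
\text{s.t.}\quad & Cx+Dy\le r,\qquad Ax+By=b,\\
& Nx+My-w=q,\qquad 0\le w\perp y\ge 0,
\end{aligned}\tag{P}
$$

where $x\in\mathbb R^n$, $y,w\in\mathbb R^m$ with $m\ge1$, and $f$ is twice continuously differentiable. A standard approach, due to Scholtes [23], replaces $w\perp y$ by $y_iw_i\le\tau$ for $i=1,\dots,m$ and lets $\tau$ tend to zero. We call the relaxed problem $R(\tau)$. It underlies the SQP methods of Liu, Perakis and Sun [14] and Hao and Liu [8], and the interior-point methods in [15, 19].

One would like the limits to be strongly stationary, because C- and M-stationary points can admit feasible descent directions. Under MPEC-LICQ, Scholtes [23] showed that limits of KKT points of $R(\tau)$ are C-stationary. They are M-stationary if second-order necessary conditions hold along the sequence. They are strongly stationary if, moreover, the limiting multipliers of the biactive pairs are nonzero, which is upper level strict complementarity (ULSC).

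Related results also need extra hypotheses. Fukushima and Pang [6] assumed asymptotic weak nondegeneracy for their smoothing method. Lin and Fukushima [13] used conditions on Hessian eigenvalues for another relaxation. Ralph and Wright [20] bounded the multipliers of $R(\tau)$ near a solution already known to be strongly stationary. For weaker constraint qualifications, inexact solutions and stability, see [9], [12] and [24], respectively. Hao and Liu [8] aimed at strong stationarity without any nondegeneracy, using trust regions and Hessian information, and asserted it under MPEC-MFCQ. Example 3 below shows that this qualification is too weak.

More is known for other formulations. Anitescu, Tseng and Wright [1] obtained strong stationarity from exact second-order points of a penalty problem. Methods that select branches of the feasible set reach B-stationarity under weaker qualifications [2, 10, 18]. These results do not determine the limits of $R(\tau)$.

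In this paper we remove ULSC from the theorem of Scholtes for analytic data and for $C^2$ semialgebraic data. The constraints may be nonlinear. Near a feasible point $z^*$ satisfying MPEC-LICQ, we prove that a second-order point $z$ of $R(\tau)$ with error $\eta$ obeys

$$
\tau\sum_{i=1}^m\lambda_i+|f(z)-f(z^*)|\le K(\tau+\eta), \tag{1}
$$

where the $\lambda_i$ are the multipliers of the relaxed constraints (Theorem 3.4). We assume neither stationarity of $z^*$ nor a second-order sufficient condition. When $\eta=O(\tau)$ and the multipliers have the usual signs, strong stationarity of the limit follows (Corollary 1).

Estimate (1) also has an algorithmic use. At approximate second-order points of a barrier function, it keeps every product $y_iw_i$ below a fixed fraction of $\tau$. Thus $\tau$ can be reduced by a fixed factor without losing feasibility. Theorems 3.8 and 3.9 give the resulting convergence and rate statements for (P), under the hypotheses listed in the abstract. Their constants come from compactness arguments, so they are not polynomial-time bounds.

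Superscripts index iterates and subscripts index components. The norm $\|\cdot\|$ is Euclidean, and $\circ$ is the componentwise product.

Section 2 states the algorithm. Section 3 proves (1) and the convergence theorems. Section 4 shows by examples that the hypotheses are needed.

## 2. The trust-region algorithm

Write $z=(x,y,w)$ and put

$$
s(z)=(r-Cx-Dy,\;y,\;w)\in\mathbb R^J,\qquad t_i(z)=y_iw_i,\qquad \sigma_i=\tau-t_i(z).
$$

Let $\mathcal G$ be the polyhedron defined by $s(z)\ge0$ and the linear equations of (P). Let $\mathcal L$ be the null space of those equations. Denote the feasible set of $R(\tau)$ by $\Omega(\tau)$. A point of $\Omega(\tau)$ is *interior* if $s>0$ and $\sigma>0$. At interior points define

$$
\Phi_\tau=-\sum_j\log s_j-\sum_i\log\sigma_i,\qquad \Psi_\tau=f+\tau\Phi_\tau,\qquad \omega=\max_i\frac{\tau}{\sigma_i}\ge1 .
$$

For $v\in\mathcal L$ set

$$
\alpha_j(v)=\frac{\nabla s_j^Tv}{s_j},\qquad \beta_i(v)=\frac{\nabla\sigma_i^Tv}{\sigma_i},\qquad
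\|v\|_z^2=\omega\sum_j\alpha_j(v)^2+\sum_i\beta_i(v)^2. \tag{2}
$$

This is a norm if $\Omega(\tau)$ is bounded, since $\|v\|_z=0$ implies $z+\mathbb Rv\subset\Omega(\tau)$. The factor $\omega$ accounts for the curvature of the relaxed constraints.

The subproblem is

$$
\min\ \nabla\Psi_\tau(z)^Td+\tfrac12d^T\nabla^2\Psi_\tau(z)d\quad\text{s.t.}\quad d\in\mathcal L,\ \ \|d\|_z\le\delta. \tag{3}
$$

It has a single ellipsoidal constraint, so it can be solved globally even if the Hessian is indefinite [16]. Let $\Delta q$ be the negative of its optimal value, and let $\Delta\Psi=\Psi_\tau(z)-\Psi_\tau(z+d)$.

**Definition 2.1.** An interior point $z$ is *$\kappa$-critical* if, for all $v\in\mathcal L$,

$$
|\nabla\Psi_\tau(z)^Tv|\le\kappa\tau\|v\|_z,\qquad v^T\nabla^2\Psi_\tau(z)v\ge-\kappa\tau\|v\|_z^2 .
$$

**Algorithm 2.2.**

*Step 0.* Choose $z\in\mathcal G$ with $s(z)>0$, and $\tau^0>\max_it_i(z)$. Set $\tau=\tau^0$, $\kappa=1/2$ and $k=0$.

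*Step 1.* If $z$ is $\kappa$-critical, go to Step 4. Otherwise set $\delta=\kappa/40$.

*Step 2.* Compute a global solution $d$ of (3).

*Step 3.* Accept $d$ if $\Delta\Psi\ge\Delta q/2$, or if $z+d$ is $\kappa$-critical and $\Delta\Psi\ge-\kappa\tau$. If $d$ is accepted, replace $z$ by $z+d$ and go to Step 1. Otherwise halve $\delta$ and go to Step 2.

*Step 4.* If $\kappa\omega>1/2$, halve $\kappa$ and go to Step 1. Otherwise record $z^k=z$ and $\omega^k=\omega$, and set

$$
\tau^{k+1}=\tfrac12\Big(\tau^k+\max_it_i(z^k)\Big)=\Big(1-\frac1{2\omega^k}\Big)\tau^k. \tag{4}
$$

Set $\tau=\tau^{k+1}$, increase $k$ by one and go to Step 1.

The work done with $\tau=\tau^k$ is called *stage $k$*. Update (4) reduces each $\sigma_i$ by at most one half, so the next stage starts at an interior point. In practice one stops when $\tau^k\le\epsilon$.

Ellipsoidal steps and scaled second-order tests for nonconvex problems follow Ye [25] and Haeser, Liu and Ye [7]. Rule (4) is in the spirit of Huard's method of centres [11]. The issue here is whether $\omega^k$ stays bounded as the interior of $\Omega(\tau)$ disappears.

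## 3. Global convergence

We first study the relaxation independently of any algorithm. Consider the more general problem

$$
\min f(z)\quad\text{s.t.}\quad g(z)\ge0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge0, \tag{Q}
$$

with $C^2$ data. Extend the earlier notation by $s=(g,G,H)$, $t_i=G_iH_i$ and $\sigma_i=\tau-t_i$. The constraints of $R(\tau)$ are $s\ge0$, $h=0$ and $\sigma\ge0$. A pair $i$ is *biactive* at $z^*$ if $G_i(z^*)=H_i(z^*)=0$.

**Definition 3.1.** A feasible point $z^*$ of (Q) satisfies *MPEC-LICQ* if the gradients of the components of $(s,h)$ that vanish at $z^*$ are linearly independent. It is *strongly stationary* if there are $\rho,\pi$ such that, at $z^*$,

$$
\nabla f=\sum_j\rho_j\nabla s_j+\sum_l\pi_l\nabla h_l,\qquad \rho_js_j=0\quad\text{for all }j,
$$

and $\rho_j\ge0$ whenever $s_j$ is a component of $g$ or belongs to a biactive pair.

The Lagrangian of $R(\tau)$ is, up to a constant,

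$$
L=f-\nu^Ts-\pi^Th+\lambda^Tt .
$$

Its derivatives are taken with respect to $z$. We write $\Lambda=\sum_i\lambda_i$.

**Definition 3.2.** Let $\tau>0$ and $\eta\ge0$. A point $z\in\Omega(\tau)$, with multipliers $\nu,\pi$ and $\lambda\ge0$, is an *$\eta$-second-order point* of $R(\tau)$ if

$$
\|\nabla L\|\le\eta,\qquad |\nu_j|s_j\le\eta,\qquad \lambda_i\sigma_i\le\eta\qquad\text{for all }i,j, \tag{5}
$$

and $d^T\nabla^2L\,d\ge-\eta$ for every $d$ satisfying

$$
\|d\|\le1,\quad\nabla h_l^Td=0,\quad|\nabla s_j^Td|\le s_j,\quad|\nabla t_i^Td|\le\sigma_i\qquad\text{for all }i,j,l. \tag{6}
$$

For $\eta=0$ and $\nu\ge0$, these are the KKT conditions together with positive semidefiniteness of $\nabla^2L$ on the null space of all active gradients. Local minimizers of $R(\tau)$ near an MPEC-LICQ point satisfy them for small $\tau$, since $R(\tau)$ then satisfies LICQ [23]. Second-order stationary points of the logarithmic barrier problem with weight $\mu$ also qualify, with $\nu_j=\mu/s_j$, $\lambda_i=\mu/\sigma_i$ and $\eta=(J+m)\mu$. The sign of $\nu$ is left free because (1) does not use it.

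We call the data *tame at $z^*$* if each function is, near $z^*$, either real analytic or $C^2$ and semialgebraic. On a small closed box around $z^*$, these functions and their first two derivatives are globally subanalytic. We use the following standard facts; see [5].

**Proposition 1.**

(a) *A set defined from globally subanalytic sets by Boolean operations and real quantifiers is globally subanalytic.*

(b) *A globally subanalytic family of nonempty sets has a globally subanalytic selection.*

(c) *A globally subanalytic function $\varphi:(0,\epsilon)\to\mathbb R$ has a convergent Puiseux expansion at $0$, with finitely many negative powers. Hence either $\varphi$ vanishes near $0$, or*

$$
\varphi(\tau)=c\tau^a(1+o(1)),\qquad \tau\varphi'(\tau)=(a+o(1))\varphi(\tau)
$$

*for some $c\ne0$ and $a\in\mathbb Q$. In both cases $\tau\varphi'(\tau)=O(|\varphi(\tau)|)$.*

Given multipliers of $R(\tau)$, define $\rho_j$ to be $\nu_j$, $\nu_j-\lambda_iH_i$ or $\nu_j-\lambda_iG_i$, according as $s_j$ is a component of $g$, is $G_i$, or is $H_i$. Then

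$$
\nabla L=\nabla f-\sum_j\rho_j\nabla s_j-\sum_l\pi_l\nabla h_l, \tag{7}
$$

$$
\nabla^2L=\nabla^2f-\sum_j\rho_j\nabla^2s_j-\sum_l\pi_l\nabla^2h_l+\sum_i\lambda_i\big(\nabla G_i\nabla H_i^T+\nabla H_i\nabla G_i^T\big). \tag{8}
$$

**Lemma 3.3.** *Let MPEC-LICQ hold at $z^*$. Uniformly over $\eta$-second-order points near $z^*$,*

$$
\rho_j=O(\eta+\tau\Lambda)\ \text{ if }s_j(z^*)>0,\qquad \|(\rho,\pi)\|=O(1+\eta+\tau\Lambda).
$$

*Proof.* If $s_j(z^*)>0$, then $\nu_j=O(\eta)$ by (5). If this $s_j$ belongs to a pair, its partner is $O(\tau)$ because $t_i\le\tau$. This proves the first estimate. The remaining gradients in (7) are uniformly linearly independent near $z^*$, which gives the second. ∎

The next proof differentiates the optimality conditions along a subanalytic curve. That device is familiar in semialgebraic optimization; see, for example, [3]. The additional idea is to subtract from the velocity of the curve a displacement that removes the smaller member of each pair. The difference is a direction of negative curvature whenever (1) fails.

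**Theorem 3.4.** *Let $z^*$ be feasible for (Q). Suppose that MPEC-LICQ holds at $z^*$ and that the data are tame at $z^*$. There are $K,\epsilon_0>0$ such that every $\eta$-second-order point of $R(\tau)$ with $0<\tau\le\epsilon_0$ and $\|z-z^*\|\le\epsilon_0$ satisfies*

$$
\tau\Lambda+|f(z)-f(z^*)|\le K(\tau+\eta).
$$

*Proof.* Suppose not. Then for every small $\epsilon>0$ there is a tuple $(z,\nu,\pi,\lambda,\tau,\eta)$ satisfying Definition 3.2 and

$$
0<\tau\le\epsilon,\qquad\|z-z^*\|\le\epsilon,\qquad\tau+\eta\le\epsilon\big(\tau\Lambda+|f(z)-f(z^*)|\big). \tag{9}
$$

*Part A: a curve of counterexamples.* By Proposition 1(a,b), the tuple can be chosen as a globally subanalytic function of $\epsilon$. By (c), $\tau(\epsilon)$ is strictly increasing near $0$, so we may use $\tau$ as the parameter. All asymptotic notation below refers to $\tau\downarrow0$ on this curve.

Write $\dot\varphi=\tau\,d\varphi/d\tau$. Proposition 1(c) gives $\dot\varphi=O(|\varphi|)$ for every component of $z-z^*$, $s$, $t$, $\sigma$, $\nu$, $\lambda$ and $\nabla L$. In particular, $\dot z=o(1)$. Also $\nabla h_l^T\dot z=0$, since $h=0$ on the curve. By (5),

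$$
\dot f=\nabla L^T\dot z+\sum_j\nu_j\dot s_j-\sum_i\lambda_i\dot t_i=O(\eta+\tau\Lambda).
$$

The function $f(z)-f(z^*)$ tends to zero. It therefore vanishes near $\tau=0$ or has a positive leading exponent. In either case it is $O(|\dot f|)$. Now (9) gives $\tau+\eta=o(\eta+\tau\Lambda)$, that is,

$$
\tau+\eta=o(\tau\Lambda). \tag{10}
$$

Thus $\Lambda\to\infty$, and for some $a>0$,

$$
\dot\Lambda=(-a+o(1))\Lambda. \tag{11}
$$

*Part B: a test direction.* For each small $\tau$, let $u$ be the least-norm solution of the following linear equations, with gradients evaluated at $z$:

- $\nabla h_l^Tu=0$ for all $l$, and $\nabla g_j^Tu=0$ whenever $g_j(z^*)=0$.
- If $i$ is biactive at $z^*$, then $(\nabla G_i^Tu,\nabla H_i^Tu)$ equals $(G_i,0)$ when $G_i\le H_i$, and $(0,H_i)$ otherwise.
- If $i$ is not biactive at $z^*$, then $\nabla t_i^Tu=t_i$.

The rows of this system converge to nonzero multiples of the gradients in MPEC-LICQ. Its right-hand sides are $O(\sqrt\tau)$, since $\min\{G_i,H_i\}\le\sqrt\tau$. Hence $u$ exists and $\|u\|=O(\sqrt\tau)$. Moreover, for all $i,j$,

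$$
\nabla t_i^Tu=t_i,\qquad\nabla s_j^Tu=O(s_j),\qquad(\nabla G_i^Tu)(\nabla H_i^Tu)=o(\tau). \tag{12}
$$

Only a pair that is not biactive needs checking. If, say, $H_i(z^*)>0$, then

$$
\nabla G_i^Tu=G_i\big(1-\nabla H_i^Tu/H_i\big)=O(G_i)=O(\tau),\qquad \nabla H_i^Tu=O(\sqrt\tau),
$$

as required.

Set $d=\dot z-u$. Then $d=o(1)$, $\nabla h_l^Td=0$ and $\nabla s_j^Td=O(s_j)$. Since $\dot\tau=\tau$, we also have

$$
\nabla t_i^Td=\dot t_i-t_i=\sigma_i-\dot\sigma_i=O(\sigma_i). \tag{13}
$$

A fixed positive multiple of $d$ therefore satisfies (6) for all small $\tau$. With $W=\nabla^2L$, Definition 3.2 gives

$$
d^TWd\ge-O(\eta). \tag{14}
$$

*Part C: the curvature in this direction.* Put $v=\dot z-2u=d-u$. By symmetry of $W$,

$$
d^TWd=v^TW\dot z+u^TWu. \tag{15}
$$

Differentiating $\nabla L$ along the curve, and using $\|\nabla L\|\le\eta$, yields

$$
W\dot z=\sum_j\dot\nu_j\nabla s_j+\sum_l\dot\pi_l\nabla h_l-\sum_i\dot\lambda_i\nabla t_i+O(\eta).
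$$

We have $v=o(1)$, $\nabla h_l^Tv=0$ and $\nabla s_j^Tv=O(s_j)$. By (12) and (13),

$$
\nabla t_i^Tv=-t_i+O(\sigma_i)=-\tau+O(\sigma_i).
$$

Condition (5) implies $\dot\nu_js_j=O(\eta)$ and $\dot\lambda_i\sigma_i=O(\eta)$. Consequently,

$$
v^TW\dot z=\tau\dot\Lambda+O(\eta). \tag{16}
$$

By (8), Lemma 3.3, (12) and (10),

$$
u^TWu=O\big(\tau(1+\eta+\tau\Lambda)\big)+o(\tau\Lambda)=o(\tau\Lambda). \tag{17}
$$

Combining (10), (11) and (15)–(17), we obtain $d^TWd=(-a+o(1))\tau\Lambda$. This contradicts (14), because $\eta=o(\tau\Lambda)$. ∎

**Corollary 1.** *Let $\tau^k\to0$, and let $z^k$ be an $\eta^k$-second-order point of $R(\tau^k)$ with $\nu^k\ge0$ and $\eta^k=O(\tau^k)$. Suppose that $z^k\to z^*$, that MPEC-LICQ holds at $z^*$, and that the data are tame at $z^*$. Then the multipliers $(\nu^k,\pi^k,\lambda^k)$ are bounded, $f(z^k)=f(z^*)+O(\tau^k)$, and $z^*$ is strongly stationary.*

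*Proof.* Theorem 3.4 bounds $\lambda^k$ and gives the estimate for $f$. Lemma 3.3 then bounds $(\rho^k,\pi^k)$, and hence $\nu^k$. It also shows that $\rho_j^k\to0$ if $s_j(z^*)>0$.

Pass to a subsequence on which the multipliers converge, and take limits in (7). If $s_j$ is a component of $g$ or belongs to a biactive pair, then $\rho_j^k-\nu_j^k\to0$. The limit of $\rho_j^k$ is therefore nonnegative. ∎

We return to (P) and Algorithm 2.2. The following is assumed for the rest of this section.

**Assumption.**

(1) A starting point as in Step 0 is given, and $\Omega(\tau^0)$ is bounded.

(2) The objective $f$ is real analytic, or $C^2$ and semialgebraic.

For $v\in\mathcal L$ put $\gamma_i(v)=v_{y_i}v_{w_i}/\sigma_i$. Since $y_iw_i/\sigma_i\le\omega$,

$$
\frac{\sigma_i(z+\theta v)}{\sigma_i(z)}=1+\theta\beta_i(v)-\theta^2\gamma_i(v),\qquad\sum_i|\gamma_i(v)|\le\tfrac12\|v\|_z^2. \tag{18}
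$$

**Lemma 3.5.** *Let $z$ be interior, and let $d\in\mathcal L$ satisfy $\|d\|_z\le\delta\le1/50$. Then $z+d$ is interior, and*

$$
\tfrac34\|v\|_z\le\|v\|_{z+d}\le\tfrac43\|v\|_z\qquad(v\in\mathcal L).
$$

*At $z+d$, the quadratic Taylor polynomial of $\Phi_\tau$ about $z$ has errors at most $2\delta^3$, $6\delta^2$ and $12\delta$ in value, gradient and Hessian, respectively. The last two are measured in the norms induced by $\|\cdot\|_z$.*

*Proof.* By (2) and (18), each $s_j$ and $\sigma_i$ changes by a factor in $[0.97,1.03]$. Thus $z+d$ is interior, and the weights $\sqrt\omega/s_j$ and $1/\sigma_i$ change by factors in $[0.9,1.1]$. The change in the gradients $\nabla\sigma_i$ satisfies, by Cauchy–Schwarz,

$$
\sum_i\frac{|d_{y_i}v_{w_i}+d_{w_i}v_{y_i}|}{\sigma_i}\le\omega\|\alpha(d)\|\,\|\alpha(v)\|\le\delta\|v\|_z .
$$

These bounds give the comparison of norms.

At any interior point, (18) gives

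$$
|D^3\Phi_\tau[v,v,v]|=\Big|2\sum_j\alpha_j^3+2\sum_i\beta_i^3+6\sum_i\beta_i\gamma_i\Big|\le5\|v\|_z^3 .
$$

A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [17, Appendix 1]. On the segment from $z$ to $z+d$, the third derivative therefore has norm at most $5(4/3)^3<12$ with respect to $\|\cdot\|_z$. Taylor's theorem completes the proof. ∎

The algorithm uses $\delta\le1/80$, so all its trial points are interior.

**Lemma 3.6.** *Every stage is finite, and $\Psi_\tau$ exceeds its value at the start of the stage by at most $\tau$. If $f$ is quadratic, every step is accepted. In that case each step either reaches a $\kappa$-critical point or decreases $\Psi_\tau$ by at least $2\tau(\kappa/40)^3$.*

*Proof.* A step that increases $\Psi_\tau$ does so by at most $\kappa\tau$, and is followed by a halving of $\kappa$ or by the end of the stage. The total increase is thus at most $\tau$. The iterates of the stage remain in a sublevel set of $\Psi_\tau$, which is a compact set of interior points. Since $\omega$ is bounded there, $\kappa$ is halved finitely often.

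Fix $\kappa$. Subproblem (3) is solved only at points that are not $\kappa$-critical. A Cauchy step or a step of negative curvature gives $\Delta q\ge c\delta^2$, with $c>0$ uniform on the compact set. Also $\Delta\Psi-\Delta q=o(\delta^2)$ uniformly. Hence the accepted radii are bounded away from zero. Each accepted step either reaches a $\kappa$-critical point or decreases $\Psi_\tau$ by a fixed amount, so the stage is finite.

Now let $f$ be quadratic and $\delta=\kappa/40$. Lemma 3.5 gives

$$
\Delta\Psi\ge\Delta q-2\tau\delta^3\ge-\kappa\tau .
$$

If $\Delta q\ge4\tau\delta^3$, then $\Delta\Psi\ge\Delta q/2\ge2\tau\delta^3$.

Otherwise, use coordinates on $\mathcal L$ in which $\|\cdot\|_z$ is Euclidean. Let $p$ and $E$ be the gradient and Hessian in (3). By [16], there is $\mu\ge0$ with

$$
(E+\mu I)d=-p,\qquad E+\mu I\succeq0,\qquad\mu(\delta-\|d\|_z)=0 .
$$

It follows that $\Delta q\ge\mu\delta^2/2$, so $\mu<8\tau\delta$. By Lemma 3.5, the gradient of $\Psi_\tau$ at $z+d$ has norm at most $14\tau\delta^2$, and its Hessian is at least $-20\tau\delta I$. In the norm at $z+d$, these constants are at most $19\tau\delta^2$ and $36\tau\delta$. Both are below $\kappa\tau$. Thus $z+d$ is $\kappa$-critical and is accepted. ∎

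**Lemma 3.7.** *Let $z$ be $\kappa$-critical with $\kappa\le1/2$, and put $K_0=J+3m$. Then $z$ is an $\eta$-second-order point with $\eta=K_0\tau(1+\kappa\omega)$. The multipliers can be chosen so that*

$$
\nabla L=0,\qquad|\nu_js_j-\tau|\le\kappa\sqrt\omega\,\tau,\qquad|\lambda_i\sigma_i-\tau|\le\kappa\tau. \tag{19}
$$

*In particular, $\Lambda\ge\omega/2$.*

*Proof.* By the gradient condition in Definition 2.1, there is $(\hat\alpha,\hat\beta)$ of Euclidean norm at most $\kappa$ such that

$$
\nabla\Psi_\tau^Tv=\tau\big(\sqrt\omega\,\hat\alpha^T\alpha(v)+\hat\beta^T\beta(v)\big)\qquad(v\in\mathcal L).
$$

Set $\nu_j=\tau(1+\sqrt\omega\,\hat\alpha_j)/s_j$ and $\lambda_i=\tau(1+\hat\beta_i)/\sigma_i$. Then $\nabla(f-\nu^Ts+\lambda^Tt)$ is orthogonal to $\mathcal L$, so a suitable $\pi$ gives $\nabla L=0$. This proves (19) and (5).

If $d$ satisfies (6), then $|\alpha_j(d)|\le1$, $|\beta_i(d)|\le1$, $|\gamma_i(d)|\le\omega$ and $\|d\|_z^2\le(J+m)\omega$. Therefore

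$$
\begin{aligned}
d^T\nabla^2L\,d&=d^T\nabla^2\Psi_\tau d-\tau\|\alpha(d)\|^2-\tau\|\beta(d)\|^2+2\tau\sum_i\hat\beta_i\gamma_i(d)\\
&\ge-\kappa\tau(J+m)\omega-\tau(J+m)-2\tau m\kappa\omega\ \ge\ -\eta .
\end{aligned}
$$

This is the required curvature bound. ∎

At a recorded point $z^k$ we have $\kappa\omega^k\le1/2$. Its multipliers from Lemma 3.7 thus satisfy

$$
\eta^k\le\tfrac32K_0\tau^k,\qquad \nu_j^ks_j(z^k),\ \ \lambda_i^k\big(\tau^k-t_i(z^k)\big)\ \in\ \big[\tfrac12\tau^k,\tfrac32\tau^k\big]. \tag{20}
$$

We call $z^*\in\mathcal G$ an *infeasible stationary point* if $\max_it_i$ is positive at $z^*$ and has no first-order descent direction into $\mathcal G$ there. Recall that $M$ is *row sufficient* if $v\circ M^Tv\le0$ implies $v\circ M^Tv=0$. Positive semidefinite matrices and P-matrices have this property [4].

**Theorem 3.8.** *Under the Assumption, Algorithm 2.2 generates an infinite bounded sequence $\{z^k\}$. Let $\tau^\infty=\lim\tau^k$, and let $z^*$ be any accumulation point.*

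(1) *If $\tau^\infty=0$, then $z^*$ is feasible for (P). If MPEC-LICQ holds at $z^*$, then $z^*$ is strongly stationary.*

(2) *If $\tau^\infty>0$, then $z^*$ is an infeasible stationary point.*

(3) *If $B=0$, $D=0$ and $M$ is row sufficient, then $\tau^\infty=0$.*

*Proof.* The sequence exists by Lemma 3.6 and lies in $\Omega(\tau^0)$. Statement (1) follows from (20) and Corollary 1.

Let $\tau^\infty>0$. By (4), $\omega^k\to\infty$. Hence $\Lambda^k\to\infty$ and $\max_it_i(z^*)=\tau^\infty$. For any $z'\in\mathcal G$, the equation $\nabla L=0$ and (20) give

$$
\sum_i\lambda_i^k\nabla t_i(z^k)^T(z'-z^k)\ge-\nabla f(z^k)^T(z'-z^k)-\tfrac32J\tau^k .
$$

Divide by $\Lambda^k$ and take a subsequence on which $z^k\to z^*$ and $\lambda^k/\Lambda^k\to\theta$. Then

$$
\sum_i\theta_i\nabla t_i(z^*)^T(z'-z^*)\ge0\qquad(z'\in\mathcal G). \tag{21}
$$

Here $\theta\ge0$ and $\sum_i\theta_i=1$. By (20), $\theta_i=0$ unless $t_i(z^*)=\tau^\infty$. This proves (2).

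For (3) we use the argument of [4]. Suppose that $\tau^\infty>0$, and restrict (21) to points with $x=x^*$. Linear programming duality gives $\nu^y,\nu^w\ge0$ with $\nu^y\circ y^*=\nu^w\circ w^*=0$ and

$$
\theta\circ w^*+M^T(\theta\circ y^*)=\nu^y+M^T\nu^w .
$$

For $v=\theta\circ y^*-\nu^w$ we obtain

$$
v_i(M^Tv)_i=-\theta_i^2y_i^*w_i^*-\nu_i^y\nu_i^w\le0 .
$$

The inequality is strict when $\theta_i>0$, which contradicts row sufficiency. ∎

**Theorem 3.9.** *In addition to the Assumption, suppose that $\tau^\infty=0$ and that MPEC-LICQ holds at every feasible point of (P). Then there are $\kappa_*>0$ and $f_*\in\mathbb R$ such that*

$$
\tfrac12\tau^k\le\tau^{k+1}\le(1-\kappa_*)\tau^k,\qquad f(z^k)=f_*+O(\tau^k).
$$

*If $f$ is quadratic, convex or not, the total number of subproblems solved until $\tau^k\le\epsilon$ is $O(\log(1/\epsilon))$ as $\epsilon\downarrow0$. The constants depend on the instance and the run, but not on $k$ or $\epsilon$.*

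*Proof.* Cover the compact feasible set of (P) by finitely many open balls from Theorem 3.4. Their union contains $\Omega(\tau)$ for small $\tau$. Let $K$ be the largest of the corresponding constants, and let $V$ be the finite set of values of $f$ at the centres.

For small $\tau$, Theorem 3.4 and Lemma 3.7 show that every $\kappa$-critical point satisfies

$$
\omega/2\le K\big(1+K_0(1+\kappa\omega)\big).
$$

If $\kappa\le1/(8K(1+K_0))$, this implies $\omega\le4K(1+K_0)$, and so $\kappa\omega\le1/2$. Step 4 then does not halve $\kappa$. Since every stage is finite, $\kappa$ eventually has a constant value $\kappa_*>0$. Thus $1\le\omega^k\le1/(2\kappa_*)$, and (4) gives the bounds on $\tau^{k+1}$.

The multipliers at the points $z^k$ are bounded. Otherwise Corollary 1 would fail along a convergent subsequence. By (20), all slacks at $z^k$ are therefore at least a fixed multiple of $\tau^k$. They are also bounded above. Hence $\Phi^k:=\Phi_{\tau^k}(z^k)$ is bounded below and is $O(\log(1/\tau^k))$. Update (4) gives

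$$
\Phi_{\tau^k}(z^{k-1})\le\Phi^{k-1}+m\log2. \tag{22}
$$

Together with Lemma 3.6, this yields

$$
f(z^k)-f(z^{k-1})\le\tau^k\big(\Phi^{k-1}-\Phi^k+m\log2+1\big)=o(1).
$$

By Theorem 3.4 and (20), $f(z^k)$ is within $O(\tau^k)$ of $V$. Its nearest element of $V$ is thus eventually nonincreasing, and hence eventually constant. Call that constant $f_*$.

Finally, let $f$ be quadratic, and let $n_k$ be the number of subproblems in stage $k$. For large $k$ we have $\kappa=\kappa_*$ throughout the stage, so only its last step can reach a $\kappa$-critical point. By Lemma 3.6 and (22),

$$
2\Big(\frac{\kappa_*}{40}\Big)^3(n_k-1)\le\frac{f(z^{k-1})-f(z^k)}{\tau^k}+\Phi^{k-1}-\Phi^k+m\log2+1 .
$$

The quotient is bounded, because $f(z^k)=f_*+O(\tau^k)$ and $\tau^{k-1}\le2\tau^k$. The terms $\Phi^{k-1}-\Phi^k$ telescope, and $\Phi^k$ is bounded below. Hence $n_0+\dots+n_k=O(k)$. The geometric decrease of $\tau^k$ completes the proof. ∎

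For fixed matrices, MPEC-LICQ holds on the whole feasible set of (P) unless $(r,b,q)$ lies in a finite union of hyperplanes; compare [22]. Indeed, a dependence among active gradients must involve a constraint other than the bounds on $y$ and $w$, so it imposes a nontrivial linear equation on $(r,b,q)$. This exceptional set does not depend on the objective.

## 4. Examples

Each example is an MPLCC. In Examples 1, 2 and 4, the form (P) is obtained by adding the equation $w=x$, and MPEC-LICQ holds. In all four examples the origin admits a feasible first-order descent direction, so it is not strongly stationary.

**Example 1** (*$C^\infty$ data are not enough*). Let $m=1$ and

$$
f=-w+\psi(y),\qquad\psi(y)=\exp(-1/y^2)\sin^2(1/y),\qquad\psi(0)=0 .
$$

Each $a_k=1/(k\pi)$ is a strict local minimizer of $\psi$. For sufficiently small $\tau^k\le a_k^2$, the function $\psi(y)-\tau^k/y$ has a local minimizer $y^k\in(a_k/2,2a_k)$. Then $(y^k,\tau^k/y^k)$ is a local minimizer of $R(\tau^k)$, and these points converge to the origin.

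**Example 2** (*the tolerance $O(\tau)$ is sharp*). Let $m=1$ and $f=-w$. Let $\eta(\tau)$ be any tolerance with $\eta(\tau)/\tau\to\infty$. Put

$$
y=\max\{\tau^{1/4},(2\tau/\eta)^{1/2}\},\qquad w=\tau/y,\qquad\lambda=1/y,\qquad\nu=0 .
$$

Then $\sigma=0$ and $\|\nabla L\|=\tau/y^2\le\eta$. For small $\tau$, every $d$ in (6) satisfies

$$
d^T\nabla^2L\,d=2\lambda d_yd_w\ge-2\tau/y\ge-\eta .
$$

These $\eta$-second-order points converge to the origin.

**Example 3** (*MPEC-MFCQ is not enough*). The following is a variant of an example of Scheel and Scholtes [21]:

$$
\min\ -x_1-x_2-y\quad\text{s.t.}\quad x_1\le y,\quad x_1\le x_2,\quad w=x_2,\quad0\le w\perp y\ge0 .
$$

Decreasing $x_1$ makes both upper level inequalities strict. Thus MFCQ holds at the origin for the tightened problem and for each branch.

At $x_1=x_2=y=w=\sqrt\tau$, the active gradients of $R(\tau)$ form a basis. The three active inequalities have multipliers $1/2$, $1/2$ and $3/(2\sqrt\tau)$. This point is therefore a strict local minimizer, and it tends to the origin.

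The filter-SQP method in [8, Algorithm 2.4] can also converge to the origin. Run it with zero stopping tolerance and zero Hessian approximations. Take the reduction factor for $\tau$ to be $9/16$, and its filter parameter $\beta\ge9/16$. Start with all variables equal to $a>0$, with $\tau=a^2/2$ and trust radius at least $a$.

The linearized relaxed constraint is $y+w\le3a/2$. The unique solution of the subproblem therefore makes all variables equal to $3a/4$, and the configuration repeats. The successive filter violations are $a^2/2$, $a^2/16$, $(9/16)a^2/16$, and so on. Every step is accepted as a step that reduces infeasibility. Thus the conclusion of [8, Theorem 3.9(2)] does not hold for this limit, with strong stationarity understood as in Definition 3.1.

**Example 4** (*the inequalities matter*). Smoothing methods such as [6] impose $y_iw_i=\tau$. Let $m=2$ and

$$
f=-w_1+y_1^4-y_1y_2+y_2+w_2 .
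$$

Eliminate $w$ and minimize over $y_2>0$. For $0<y_1<1$ this gives $y_2=\sqrt{\tau/(1-y_1)}$ and the reduced objective

$$
F(y_1)=-\tau/y_1+y_1^4+2\sqrt{\tau(1-y_1)} .
$$

Uniformly for $a$ in compact subsets of $(0,\infty)$,

$$
F(\tau^{1/6}a)=2\sqrt\tau+\tau^{2/3}\big(a^4-a+o(1)\big).
$$

The function $a^4-a$ has a strict minimizer at $4^{-1/3}$. The smoothed problems therefore have local minimizers with $y_1\sim4^{-1/3}\tau^{1/6}$, and these converge to the origin. By Corollary 1, local minimizers of $R(\tau)$ for the same polynomial objective cannot converge to the origin as $\tau\downarrow0$.
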